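# The Cube-Root Price of Guaranteed Validity for Heuristics in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic for answering adaptive statistical queries may be accurate on every distribution for its intended analyst, and still fail for other analysts. The Guess and Check framework of Rogers et al. turns such a heuristic into confidence intervals that are valid for all analysts. With $k$ queries and $n$ samples, it adds about $\sqrt{\ln k/n}$ to the width. We determine how far any mechanism can reduce this overhead. If the heuristic has accuracy $\tau$ from $m$ samples, the optimal overhead is of order $\min\{\sqrt{\ln k/n},(\tau^2m/n)^{1/3}\}$ whenever this exceeds a constant multiple of $\tau$. In particular, a heuristic with the classical $n^{-1/2}$ error can always be certified at width $O(n^{-1/3})$, even for infinitely many queries, and the exponent $1/3$ is optimal. Our mechanism deliberately puts duplicate records into the heuristic's data. Mechanisms that pass on guesses computed from a clean split can be forced to constant width, even when the heuristic is the empirical mean.

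## 1 Introduction

An analyst who chooses each query after seeing earlier answers can overfit the dataset that supplies them (Dwork et al., 2015b). Protection against every such analyst is expensive. Up to logarithmic factors, answering $k$ adaptive queries to accuracy $\tau$ takes $\sqrt k/\tau+1/\tau^2$ samples (Hardt and Ullman, 2014; Steinke and Ullman, 2015; Gribelyuk et al., 2026).

One way around this cost is to assume something about the analyst, as Zrnic and Hardt (2019) do. The resulting guarantees have a common form: for this analyst, and for every data distribution, a certain heuristic is $\tau$-accurate with $m$ samples. We call such a heuristic *reliable* for the analyst. A curator can rarely confirm that the actual analyst is the assumed one.

The Guess and Check (GnC) framework of Rogers et al. (2020) removes the need for that trust. It runs the heuristic on one part of the data and tests each answer on a holdout. Its intervals are valid for all analysts. For the intended analyst, all tests pass at width
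$$\tau+O\big(\sqrt{\ln k/n}\big).$$
The second term grows with $k$ however good the heuristic is, and eventually makes the intervals vacuous.

Is this term necessary? The textbook lower bound of $\sqrt{\ln k/n}$ for non-adaptive queries does not decide the question, since on those workloads no reliable heuristic does better either. We want to know what validity costs on a workload that is already known to be answerable.

**Contributions.** We give matching upper and lower bounds. For $n\ge 2m$ and $m\ge100/\tau^2$, let $W$ be the smallest width at which every reliable heuristic can be replaced by a valid mechanism. We prove that
$$\tau+W=\Theta\left(\tau+\min\left\{\sqrt{\frac{\ln k}{n}},\ \Big(\frac{\tau^2m}{n}\Big)^{1/3}\right\}\right).\tag{1}$$

The lower bound (Section 2) applies to all mechanisms, including inefficient ones designed for the particular analyst. It uses three batches of queries and a universe of size $O(n^2)$. It shows that the overhead of GnC is optimal until $\ln k$ reaches order $n^{1/3}(\tau^2m)^{2/3}$. It also shows that validity can cost a polynomial factor: an error of $n^{-1/2}$ can become a width of $n^{-1/3}$.

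The upper bound (Section 3) shows that beyond this point further queries are free. The mechanism draws part of the guess set, and all of the holdout, from a Pólya urn. It treats the heuristic as a black box and knows nothing about the analyst.

We also identify cases where the price is lower or higher. The table gives the results for an unbounded number of queries, small $\tau$, and $n\ge4m$.

| What is to be certified | Width, up to constants | Samples for width $O(\tau)$ |
|---|---|---|
| A heuristic that also tracks its sample, or a non-adaptive analyst | $\tau$ | $O(m)$ |
| Any heuristic of width $\tau$ | $\tau+(\tau^2m/n)^{1/3}$ | $\Theta(m/\tau)$ |
| The guesses made on a clean split, as in GnC | $\tau+\min\{1,\tau m/\sqrt n\}$ | $\Theta(m^2)$ |

**Related Work.** The closest work is Rogers et al. (2020), whose model and guess-then-test structure we adopt. Their framework descends from the reusable holdout of Dwork et al. (2015a). A holdout that stops at its first rejection leaks very little. This fact also underlies SparseValidate (Dwork et al., 2015a) and the generic holdout of Nakkiran and Błasiok (2018), and our coverage proof rests on it. The new step is to show that the holdout raises no false alarm, without a union bound over the queries.

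Mutreja and Shafer (2023) and Ngo and Kim (2026) study the verification of statistical query algorithms. The verifier of Ngo and Kim uses $O(\log k/\tau^2)$ samples, the same order as GnC. The bounds of Gribelyuk et al. (2026) also grow with $k$, including their bound for finite universes. Woodworth et al. (2018) answer queries forever, but do so by buying more data. We know of no earlier general certification bound that is independent of both $k$ and the universe, or of an earlier polynomial separation between reliable heuristics and valid mechanisms. The separation is similar in spirit to the gap between estimation and honest inference in nonparametric statistics (Low, 1997).

Several of our tools are standard. Running an algorithm on a resample, so that the data play the role of the population, is a familiar reduction (e.g., Bun et al., 2015). The urn is that of Blackwell and MacQueen (1973). Reducing a whole interaction to one selected query resembles the monitor argument of Bassily et al. (2016). Our lower bounds use paired perturbations as in Paninski (2008), collision counts as in Goldreich and Ron (2000), and elementary missing-mass estimates (cf. McAllester and Ortiz, 2003). Lyu and Talwar (2025) answer random queries from a sparse histogram, as the heuristic in our example does. Their worst-case lower bounds with and without sample accuracy also differ by a factor $1/\tau$.

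### 1.1 Preliminaries

A mechanism $\mathcal M$ holds $X=(x_1,\dots,x_n)\sim\mathcal D^n$, where $\mathcal D$ is an unknown distribution on a finite universe $\mathcal X$. A statistical query is a function $\phi:\mathcal X\to[0,1]$. We write $\phi(\mathcal D)$ for its expectation and $\phi(X)$ for its average over $X$.

In round $i$, a randomized analyst sends a query $\phi_i$. The analyst has no input other than the earlier answers. The mechanism returns a point estimate $a_i$ and a width $\eta_i$, or outputs $\bot$ and halts. The answer is *correct* if $|a_i-\phi_i(\mathcal D)|\le\eta_i$. There may be infinitely many rounds.

**Definition 1.1** (Simultaneous Coverage; Rogers et al., 2020). $\mathcal M$ has *simultaneous coverage* $1-\beta$ if, for every distribution and every analyst, all answers it gives are correct with probability at least $1-\beta$.

A *heuristic* $\mathcal G$ is a mechanism that takes a dataset $Y$ of size $m$ and never outputs $\bot$. Its answers $(g_i,\tau_i)$ are called *guesses*. It has *width* $\tau$ if $\tau_i\le\tau$ always.

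**Definition 1.2** (Reliability). Let $\mathcal A$ be an analyst that reads only point estimates. $\mathcal G$ is *$\alpha$-reliable for* $\mathcal A$ if, for every $\mathcal D$, with probability at least $1-\alpha$ over $Y\sim\mathcal D^m$ and the interaction with $\mathcal A$, all guesses are correct. It *tracks its sample* if this remains true when we also require $|g_i-\phi_i(Y)|\le\tau_i$ for all $i$.

Coverage is still required against analysts who read the widths. We say that $\mathcal M$ *completes* an interaction *at width* $\eta$ if it answers every query and all its widths are at most $\eta$.

**Definition 1.3** (Certified Width). $W(n,m,\tau,k)$ is the infimum of all $\eta$ with the following property. Take any finite universe and any analyst $\mathcal A$ that asks at most $k$ queries and has a $0.02$-reliable heuristic of width $\tau$ with $m$ samples. Then some mechanism with $n$ samples and simultaneous coverage $0.9$ completes its interaction with $\mathcal A$ at width $\eta$ with probability at least $1/2$, on every distribution.

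Additional preliminaries are in Appendix A.

## 2 Lower bounds on certified confidence intervals

Our examples use queries that are easy to answer because they are random. A valid mechanism cannot exploit this, since it cannot confirm that they were drawn independently of $\mathcal D$.

Fix $n$ and a width $\eta\in[1/n,1/6]$. Put
$$N=100n^2,\qquad \mathcal X=[N]\times\{\pm1\},\qquad K=\big\lceil100e^{36n\eta^2}\big\rceil,$$
and let $\mathcal U$ be uniform on $\mathcal X$. For independent uniform $\sigma_1,\dots,\sigma_K\in\{\pm1\}^N$, define the *random splits*
$$\psi_j(v,\epsilon)=\frac{1+\epsilon\,\sigma_j(v)}2 .$$
We prove the following lemma in Appendix B.1.

**Lemma 2.1.** *Suppose an analyst asks some preliminary queries, and then either stops or asks a final batch of $K$ queries. Suppose the $j$th query of that batch agrees with $\psi_j$ except on at most $n$ points. Let $\mathcal M$ have $n$ samples and simultaneous coverage $1-\beta$. On $\mathcal U$, the probability that the final batch is reached and $\mathcal M$ completes at width $\eta$ is at most $2\beta+0.07$.*

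Random splits are easy for a heuristic only when $\mathcal D$ is diffuse, whereas reliability is required for every $\mathcal D$. The analyst must therefore excuse the heuristic from the final batch on concentrated distributions, without letting a valid mechanism use the same excuse on $\mathcal U$. It does so by asking for a short list of points and measuring the mass of that list.

To obtain the list, fix a bijection $\iota:\mathcal X\to[2N]$ and let
$$\phi_{\rm enc}(x)=\tau\,(m+1)^{-\iota(x)}.$$
For a given $\ell\le m$, the average of $\phi_{\rm enc}$ over $\ell$ points determines their multiset, by uniqueness of finite expansions in base $m+1$. Any such average is within $\tau$ of $\phi_{\rm enc}(\mathcal D)$, since both lie in $[0,\tau]$.

> **Algorithm 1: The list-and-split query strategy**
>
> 1. Ask $\phi_{\rm enc}$. If the estimate is its average over a multiset of $\ell=\lfloor m/2\rfloor$ points, let $S$ be the set of those points. Otherwise let $S=\emptyset$.
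> 2. Ask the indicator of $S$. If the estimate exceeds $2\eta$, stop.
> 3. Ask $\psi_1,\dots,\psi_K$.

The heuristic submits half of its sample as the list. If the list has large mass, the analyst stops. Otherwise the heuristic can estimate $\mathcal D$ to squared $\ell_2$ error $O(\eta/m)$. This answers all the splits to accuracy $O(\sqrt{\eta\ln K/m})=O(\sqrt{n\eta^3/m})$. Setting this equal to $\tau$ gives the cube root. The full proof is in Appendix B.2.

**Theorem 2.2.** *Let $\tau\in(0,1]$, $n\ge m\ge100/\tau^2$ and $2\le k\le\infty$. Suppose that*
$$\eta:=\frac1{50}\min\left\{\sqrt{\frac{\ln k}{n}},\Big(\frac{\tau^2m}{n}\Big)^{1/3}\right\}\ge\tau .$$
*Then Algorithm 1 asks at most $k$ queries and has a $0.02$-reliable heuristic of width $\tau$ with $m$ samples. On $\mathcal U$, every mechanism with $n$ samples and simultaneous coverage $0.9$ completes at width $\eta$ with probability less than $0.4$.*

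High-precision answers are only a convenience. At the cost of $O(m\log n)$ more queries, the list can be sent bit by bit, by answering the constant query $1/2$ with $1/2\pm\tau$.

The price is higher if the mechanism must match what the heuristic does on clean data. This arises in two ways: the heuristic may report instance-specific widths, or the mechanism may release the guesses made on an ordinary split. We prove the next result in Appendix B.3.

**Theorem 2.3.** *Let $\tau\in(0,1]$, $n\ge m\ge5$, and*
$$\frac2{\sqrt n}\le\eta\le\min\left\{\frac16,\ \frac{\tau m}{2000\sqrt n}\right\}.$$
*There are analysts $\mathcal A_1$ and $\mathcal A_2$, each asking at most $K+1$ queries, such that the following hold for every mechanism $\mathcal M$ with $n$ samples and simultaneous coverage $0.9$.*

*(a) Some heuristic with $m$ samples is $0.02$-reliable for $\mathcal A_1$, and on $\mathcal U$ all its widths equal $\tau$ with probability at least $0.99$. On $\mathcal U$, $\mathcal M$ completes its interaction with $\mathcal A_1$ at width $\eta$ with probability less than $0.3$.*

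*(b) The empirical mean of $m$ samples, with width $\tau$, is $0.02$-reliable for $\mathcal A_2$. Call an interaction with $\mathcal A_2$ clean if the first estimate is the average of the first query over $m$ of the $n$ entries of $X$. On $\mathcal U$, the probability that the interaction is clean and $\mathcal M$ completes it at width $\eta$ is less than $0.3$.*

For $n=2m$, $\tau=10/\sqrt m$ and large $m$, we may take $\eta=1/300$. Part (b) then applies to GnC with empirical guesses whenever its first guess is accepted. No change to the check or to the accounting of failures can bring the width below this constant.

## 3 The Urn Guess and Check Framework

In view of Theorem 2.3, we change the data that the heuristic receives. Let $n\ge2m$ and $h=n-m$. A *fresh point* is the next unused entry of $X$. The *urn* produces a sequence $u_1,u_2,\dots$. Given $u_1,\dots,u_r$, the draw $u_{r+1}$ is a fresh point with probability $h/(h+r)$. Otherwise it is a copy of a uniformly chosen earlier draw.

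> **Algorithm 2: Urn Guess and Check**
>
> **Require:** data $X$, heuristic $\mathcal G$, confidence parameter $\beta$, weight $w\in[0,1]$, and a fixed rule mapping a guessed width $\tau_i$ to a released width $\eta_i$.
>
> 1. Set $s=\sqrt{\ln(2/\beta)/(2h)}$.
> 2. For $j=1,\dots,m$, toss an independent coin of bias $w$. On heads, let $y_j$ be the next urn draw. On tails, let $y_j$ be a fresh point. Let $t$ be the number of heads.
> 3. Give $Y=(y_1,\dots,y_m)$ to $\mathcal G$. Draw the holdout $Z=(u_{t+1},\dots,u_{t+h})$.
> 4. For each query $\phi_i$:
>    - Obtain the guess $(g_i,\tau_i)$ from $\mathcal G$.
>    - Compute $\displaystyle\widehat\phi_i=\frac{h+t}{h}\,\phi_i(Z)-\frac1h\sum_{j\le t}\phi_i(u_j)$.
>    - If $|g_i-\widehat\phi_i|\le\eta_i-6s$, output $(g_i,\eta_i)$. Otherwise output $\bot$ and halt.

The algorithm uses at most $(m-t)+(t+h)=n$ fresh points. The estimate $\widehat\phi_i$ corrects for the holdout entries that were copied from the guess set. Coverage needs no assumption on the heuristic, as we prove in Appendix B.4.

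**Theorem 3.1.** *For every heuristic, weight and width rule, Algorithm 2 has simultaneous coverage $1-\beta$.*

It remains to show that a reliable heuristic passes every check. The set $Y$ is an exact i.i.d. sample from a random distribution $Q$, so the guesses must be correct for $Q$. But $Q$ is correlated with the holdout, which the heuristic has not seen. The guesses can be correct for $Q$ only if none of the queries fluctuates much on the holdout.

To state this, define the *unchecked interaction* as the one in which Algorithm 2 releases $(g_i,\eta_i)$ in every round. The actual interaction agrees with it until a check fails. The next two results are proved in Appendices B.5 and B.6.

**Lemma 3.2.** *Let $\mathcal G$ be $\alpha$-reliable for $\mathcal A$, and let $w>0$. On every $\mathcal D$, with probability at least $1-\alpha-2\beta$, every round of the unchecked interaction with $\mathcal A$ satisfies*
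$$|\widehat\phi_i-\phi_i(\mathcal D)|\le\frac{12\tau_i}{w}+12s
\qquad\text{and}\qquad
|g_i-\phi_i(\mathcal D)|\le\tau_i+s+\frac{wt}{h}.$$

Since $t$ is about $wm$, raising $w$ improves the bound on the holdout and worsens the bound on the guesses.

**Theorem 3.3.** *Let $\mathcal G$ be $\alpha$-reliable for $\mathcal A$. On every $\mathcal D$, Algorithm 2 answers all queries of $\mathcal A$ with probability at least $1-\alpha-3\beta$ in each of the following cases:*

*(a) $w\in(0,1]$ and $\eta_i=13\tau_i/w+w^2m/h+20s$;*

*(b) $\mathcal G$ tracks its sample, $w=1$, and $\eta_i=15\tau_i+20s$;*

*(c) $\mathcal A$ asks at most $k<\infty$ queries, $w=0$, and $\eta_i=\tau_i+8\sqrt{\ln(2k/\beta)/(2h)}$.*

Case (c) is the known guarantee of GnC, up to constants. Cases (a) and (b) do not involve the number of queries or the size of the universe.

### 3.1 Optimal widths

Balancing the two terms in case (a) and comparing with Theorem 2.2 gives our main result. The calculations for this section are in Appendix B.7.

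**Theorem 3.4.** *For all $\tau\in(0,1]$, $m\ge100/\tau^2$, $n\ge2m$ and $2\le k\le\infty$, the certified width $W=W(n,m,\tau,k)$ satisfies (1), with absolute constants.*

**Heuristics with the classical rate:** For $n=2m$ and $\tau=10/\sqrt m$, the right side of (1) is $\Theta(\min\{\sqrt{\ln k/n},\,n^{-1/3}\})$. GnC is thus optimal up to $k=\exp(\Theta(n^{1/3}))$, and the optimal width stops growing there.

**Keeping the heuristic's accuracy:** Fix a sufficiently large constant $C$. By (1), the least $n\ge2m$ with $W\le C\tau$ is
$$\Theta\big(m+\min\{\ln k/\tau^2,\ m/\tau\}\big).$$
An assumption on the analyst can therefore save a factor of order $1/\tau$ in samples, and never more.

**Heuristics that track their sample:** By Theorem 3.3(b), these need only $2m$ samples for width $O(\tau+1/\sqrt m)$. This covers every analyst for whom plain reuse of the data is accurate on all distributions. In the example following Theorem 2.3, the urn gives width $O(n^{-1/2})$, while a clean split gives $\Omega(1)$.

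**Non-adaptive analysts:** Suppose the queries of $\mathcal A$ do not depend on the answers, and $\mathcal A$ has a reliable heuristic of width $\tau$. Then $4m$ samples suffice for width $O(\tau+1/\sqrt m)$. The adaptivity in Algorithm 1 is therefore essential.

**Clean guesses and instance-specific widths:** With $w=\min\{1,\sqrt{2\beta h}/m\}$, we have $Y=(x_1,\dots,x_m)$ with probability at least $1-\beta$. For constant $\beta$, case (a) then certifies the guesses made on clean data at widths $O(\tau_i(1+m/\sqrt n)+1/\sqrt n)$. Theorem 2.3 shows that the factor $m/\sqrt n$ is necessary.

**Discussion:** Beyond running the heuristic, Algorithm 2 evaluates each query on at most $n$ points. The duplicates may lead the analyst down a different path from the one it would take on clean data. The answers are nevertheless correct for $\mathcal D$, so an algorithm that works with any $\eta$-accurate statistical query oracle keeps its guarantee. We have not optimized the constants. The improvement over GnC appears only for very long interactions, and for shorter ones our conclusion is that GnC has the right order.

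## 4 Conclusion

We determined the cost of making a reliable heuristic valid for all analysts. The overhead of Guess and Check is optimal up to a threshold number of queries. Beyond that threshold, duplicating some records gives a width that no longer grows, and this width is also optimal.

Our lower bounds apply to mechanisms that continue after failed checks, but our mechanism stops at its first failure. It remains open to find the optimal width, independent of $k$, for heuristics that are allowed a bounded number of wrong guesses and receive corrections.

## A Additional Preliminaries

We use the Azuma–Hoeffding inequality in the following form. Suppose the $j$th increment of a finite martingale lies, given the past, in an interval of length $c_j$. Then the total increment exceeds $z$ in absolute value with probability at most $2\exp(-2z^2/\sum_jc_j^2)$.

### A.1 The Pólya urn

Suppose the urn has an unlimited supply of fresh points. Given its first $r$ draws, the next draw has distribution
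$$P_r=\frac{h\mathcal D+\sum_{j\le r}\delta_{u_j}}{h+r}.$$

**Theorem A.1** (Blackwell and MacQueen, 1973). *$P_r$ converges almost surely to a random distribution $P_\infty$. Given $P_\infty$, the draws $u_1,u_2,\dots$ are i.i.d. from $P_\infty$.*

Let $\mathcal F_0$ be a $\sigma$-field independent of the urn, and let $\mathcal F_r$ be generated by $\mathcal F_0$ and $u_1,\dots,u_r$.

**Lemma A.2.** *Let $r\le r'\le\infty$ be $\mathcal F_0$-measurable with $r$ finite, and let $\phi$ be an $\mathcal F_r$-measurable query. For every $z>0$,*
$$\Pr\big[|\phi(P_{r'})-\phi(P_r)|>z\big]\le2e^{-2hz^2}.$$

*Proof.* Condition on $\mathcal F_r$. For $j\ge r$,
$$\phi(P_{j+1})-\phi(P_j)=\frac{\phi(u_{j+1})-\phi(P_j)}{h+j+1}.$$
Given $\mathcal F_j$, this has mean zero and lies in an interval of length $1/(h+j+1)$. The squares of these lengths sum to at most $1/h$. Azuma–Hoeffding gives the claim for finite $r'$, and Fatou's lemma gives it for $r'=\infty$. ∎

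### A.2 Random splits and occupancy

**Lemma A.3.** *For a fixed $\Delta\in\mathbb R^{\mathcal X}$ with $\|\Delta\|_2^2\le q$ and a random split $\psi$,*
$$\Pr\Big[\Big|\sum_x\Delta(x)\big(\psi(x)-\tfrac12\big)\Big|>\tau\Big]\le2e^{-\tau^2/q}.$$

*Proof.* The sum equals $\sum_v\sigma(v)d_v$, where $d_v=(\Delta(v,1)-\Delta(v,-1))/2$. We have $\sum_vd_v^2\le q/2$. Apply Azuma–Hoeffding with $c_v=2|d_v|$. ∎

**Lemma A.4.** *Let $S$ be the set of values seen in $\ell$ independent draws from $\mathcal D$, and let $\nu=\mathbb E[\mathcal D(S)]$. Then*
$$\mathrm{Var}[\mathcal D(S)]\le\mathbb E\sum_{x\notin S}\mathcal D(x)^2\le\frac\nu\ell .$$

*Proof.* Write $p_x=\mathcal D(x)$. The middle quantity is $\sum_xp_x^2(1-p_x)^\ell$. For $x\ne x'$, the events $x\in S$ and $x'\in S$ have nonpositive covariance, since $1-p_x-p_{x'}\le(1-p_x)(1-p_{x'})$. The indicator of $x\in S$ has variance at most $(1-p_x)^\ell$. This proves the first inequality.

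For the second, $\ell p_x(1-p_x)^\ell$ is at most the probability that $x$ is drawn exactly once, and hence at most $\Pr[x\in S]$. Multiply by $p_x/\ell$ and sum over $x$. ∎

**Lemma A.5.** *If $m\ge5$ and $\|\mathcal D\|_2^2>10^5/m^2$, then $m$ independent draws from $\mathcal D$ are all distinct with probability less than $0.015$.*

*Proof.* The number $R$ of colliding pairs has mean $\lambda=\binom m2\|\mathcal D\|_2^2\ge40000$. Disjoint pairs are independent, so
$$\mathrm{Var}[R]\le\lambda+m(m-1)(m-2)\|\mathcal D\|_3^3\le\lambda+(2\lambda)^{3/2}.$$
By Chebyshev's inequality, $\Pr[R=0]\le1/\lambda+\sqrt{8/\lambda}<0.015$. ∎

## B Proofs

### B.1 Proof of Lemma 2.1

Let $\gamma=6\eta\le1$ and $\sigma=(\sigma_1,\dots,\sigma_K)$. Define distributions
$$\mathcal D_j(v,\epsilon)=\frac{1+\gamma\epsilon\sigma_j(v)}{2N}.$$
Then $\psi_j(\mathcal U)=1/2$ and $\psi_j(\mathcal D_j)=1/2+3\eta$. Under either distribution, changing a query on $n$ points changes its mean by at most $n/N\le\eta/4$.

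Let $F$ be the event that the final batch is reached, all its queries are answered, and all the resulting intervals have upper endpoint at most $1/2+9\eta/4$. Let $p$ be the probability in the lemma. On $\mathcal U$, a correct interval of width at most $\eta$ has such an upper endpoint. Hence
$$\Pr_{\mathcal U}[F]\ge p-\beta.$$

Now fix $\sigma$ and $j$. The analyst with these signs hard-wired is a legitimate analyst, so coverage holds for it on $\mathcal D_j$. The $j$th query of its final batch has mean at least $1/2+11\eta/4$, so $F$ implies an incorrect answer. Thus $\Pr_{\mathcal D_j}[F\mid\sigma]\le\beta$.

We compare two laws for $(\sigma,X)$. In the first, $X\sim\mathcal U^n$. In the second, $X\sim\mathcal D_J^n$ for a uniform $J\in[K]$. Writing $x_i=(v_i,\epsilon_i)$, the likelihood ratio is
$$L=\frac1K\sum_{j}\prod_{i\le n}\big(1+\gamma\epsilon_i\sigma_j(v_i)\big).$$
Under the first law,
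$$\mathbb E[L^2]=\frac1{K^2}\sum_{j,j'}\mathbb E\Big[\Big(1+\frac{\gamma^2\langle\sigma_j,\sigma_{j'}\rangle}{N}\Big)^{n}\Big]
\le\frac{e^{n\gamma^2}}K+\cosh\Big(\frac{n\gamma^2}N\Big)^{N}
\le\frac1{100}+e^{1/200}.$$
Here we separated the terms with $j=j'$, and used $1+z\le e^z$ and $\cosh z\le e^{z^2/2}$.

The total variation distance between the laws is at most $\frac12\sqrt{\mathbb E[L^2]-1}<0.07$. The event $F$ is determined by $(\sigma,X)$ and independent coins. Therefore $p-\beta\le\beta+0.07$. ∎

### B.2 Proof of Theorem 2.2

The hypotheses give
$$\tau\le\eta\le\tfrac1{50},\qquad n\eta^2\ge m\tau^2\ge100,\qquad \tau^2m\ge125000\,n\eta^3,\qquad \ell\ge m/3 .$$
In particular $\eta\in[1/n,1/6]$. Since $\ln k\ge2500n\eta^2$, the number of queries is at most $K+2\le e^{37n\eta^2}\le k$.

**Valid mechanisms fail.** Whatever the first answer is, $\mathcal U(S)\le m/(2N)\le\eta$. A correct second answer of width at most $\eta$ therefore has point estimate at most $2\eta$. So the probability that the mechanism completes at width $\eta$ without reaching the final batch is at most $0.1$. By Lemma 2.1, the probability that it reaches the final batch and completes at width $\eta$ is at most $0.27$. The sum is less than $0.4$.

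**The heuristic.** Take disjoint parts $Y_1,Y_2$ of the sample, each of size $\ell$. Let $S$ be the set of values in $Y_1$. Let $\widehat p$ be the empirical distribution of $Y_2$ with its entries outside $S$ set to zero. The heuristic reports width $\tau$ throughout, with these point estimates:

1. $\phi_{\rm enc}(Y_1)$, so that the analyst recovers $S$;
2. $\widehat p(S)$;
3. $\frac12+\sum_x\widehat p(x)\big(\psi_j(x)-\frac12\big)$ for each $\psi_j$.

Fix any $\mathcal D$. The first guess is always correct. By Chebyshev's inequality conditional on $S$, the second is incorrect with probability at most $1/(4\ell\tau^2)\le0.0075$.

Put $\nu=\mathbb E[\mathcal D(S)]$ and $\Delta=\widehat p-\mathcal D$. The error on $\psi_j$ is $\sum_x\Delta(x)(\psi_j(x)-\frac12)$, and $\Delta$ is independent of the splits.

Given $S$, both $\mathrm{Var}[\widehat p(S)\mid S]$ and $\mathbb E[\sum_{x\in S}\Delta(x)^2\mid S]$ are at most $\mathcal D(S)/\ell$. Together with Lemma A.4, this yields
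$$\mathbb E[\widehat p(S)]=\nu,\qquad \mathrm{Var}[\widehat p(S)]\le\frac{2\nu}\ell,\qquad \mathbb E\|\Delta\|_2^2\le\frac{2\nu}\ell .$$

*Case $\nu\ge4\eta$.* The final batch is reached only if $\widehat p(S)\le\nu/2$. By Chebyshev's inequality this has probability at most $8/(\nu\ell)\le2/(\eta\ell)$. Since $\eta\ell\ge\tau m/3\ge100/(3\tau)\ge5000/3$, the probability is less than $0.002$.

*Case $\nu<4\eta$.* By Markov's inequality, $\|\Delta\|_2^2\le2400\eta/m$ with probability at least $0.99$. On this event, Lemma A.3 and a union bound show that some split is answered incorrectly with probability at most
$$2K\exp\Big(-\frac{\tau^2m}{2400\eta}\Big)\le202\,e^{36n\eta^2-52n\eta^2}<0.001 .$$

In either case the total failure probability is at most $0.0075+0.011<0.02$. ∎

### B.3 Proof of Theorem 2.3

Call $\mathcal D$ *diffuse* if $\|\mathcal D\|_2^2\le10^5/m^2$. Let $\Delta$ be the restriction of a diffuse $\mathcal D$ to a set chosen independently of the splits. We have $\tau^2m^2/10^5\ge40n\eta^2$ and $n\eta^2\ge4$, so Lemma A.3 gives
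$$\Pr\Big[\exists j:\Big|\sum_x\Delta(x)\big(\psi_j(x)-\tfrac12\big)\Big|>\tau\Big]\le2Ke^{-40n\eta^2}\le202e^{-16}<0.001.\tag{2}$$
Also, $n$ draws from $\mathcal U$ contain a repeated point with probability at most $n^2/(4N)=1/400$.

(a) The analyst $\mathcal A_1$ asks $\psi_1,\dots,\psi_K$. The heuristic always estimates $1/2$. It reports width $\tau$ if its sample points are distinct, and otherwise width $1/2$, which is always correct.

For diffuse $\mathcal D$, reliability follows from (2) with $\Delta=\mathcal D$. For other $\mathcal D$, it follows from Lemma A.5. On $\mathcal U$ the heuristic reports width $\tau$ with probability at least $399/400$. Lemma 2.1 bounds the completion probability of $\mathcal M$ by $0.27$.

(b) The analyst $\mathcal A_2$ asks $\phi_{\rm enc}$. If the estimate is its average over a set $S$ of $m$ distinct points, the analyst asks $\psi_1,\dots,\psi_K$ with their values on $S$ reset to $1/2$. Otherwise it stops.

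The empirical mean is always correct on the first query, and it reaches the final batch only if its sample points are distinct. If $\mathcal D$ is not diffuse, this has probability less than $0.015$ by Lemma A.5. On the final batch all empirical answers equal $1/2$. If $\mathcal D$ is diffuse, (2) applied to the restriction of $\mathcal D$ to $\mathcal X\setminus S$ shows that they are all correct with probability at least $0.999$. So the empirical mean is $0.02$-reliable.

On $\mathcal U$, a clean interaction reaches the final batch unless $X$ has a repeated point. By Lemma 2.1, the probability in question is at most $0.27+1/400<0.3$. ∎

### B.4 Proof of Theorem 3.1

The entries of $X$ are i.i.d., and each is taken as a fresh point at most once. Without changing the law of the algorithm, we may therefore supply the urn and the tails positions of $Y$ from two independent infinite i.i.d. streams. In the analysis, we continue the urn forever.

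Let $\mathcal F_0$ be generated by the coins of Step 2, the entries of $Y$ at tails positions, and all coins of the heuristic and the analyst. It is independent of the urn, and $t$ is $\mathcal F_0$-measurable. The entire unchecked interaction is $\mathcal F_t$-measurable.

The definition of $P_r$ gives, for any query $\phi$,
$$\phi(\mathcal D)=\frac{h+t}h\,\phi(P_t)-\frac1h\sum_{j\le t}\phi(u_j),
\qquad
\phi(P_{t+h})-\phi(P_t)=\frac h{2h+t}\big(\phi(Z)-\phi(P_t)\big).$$
Since $t\le m\le h$, it follows that
$$|\widehat\phi-\phi(\mathcal D)|=\frac{(h+t)(2h+t)}{h^2}\,\big|\phi(P_{t+h})-\phi(P_t)\big|\le6\,\big|\phi(P_{t+h})-\phi(P_t)\big|.\tag{3}$$

Let $\phi^*$ be the query in the first round of the unchecked interaction with $|g_i-\phi_i(\mathcal D)|>\eta_i$. If there is no such round, let $\phi^*=0$. This query is $\mathcal F_t$-measurable.

If the algorithm releases any incorrect answer, it must have passed the check in that first round. By the triangle inequality, $|\widehat{\phi^*}-\phi^*(\mathcal D)|>6s$. By (3) and Lemma A.2, this has probability at most $2e^{-2hs^2}=\beta$. ∎

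### B.5 Proof of Lemma 3.2

We keep the notation of Appendix B.4 and define
$$Q_r=(1-w)\mathcal D+wP_r,\qquad 0\le r\le\infty.$$
By Theorem A.1, given $P_\infty$ the guess set has law $Q_\infty^m$, and it is independent of the coins of $\mathcal G$ and $\mathcal A$. The analyst reads only point estimates, so the unchecked interaction produces the same queries and guesses as a direct interaction between $\mathcal G(Y)$ and $\mathcal A$.

Reliability holds for every distribution, and in particular for every value of $Q_\infty$. Hence the event
$$E=\big\{|g_i-\phi_i(Q_\infty)|\le\tau_i\text{ for all }i\big\}$$
has probability at least $1-\alpha$.

Fix $r\in\{t,t+h\}$. Let $B_r$ be the event that some round satisfies $|g_i-\phi_i(Q_r)|>\tau_i+ws$. Let $\phi^{(r)}$ be the query of the first such round, or $0$ if there is none. Both $Q_r$ and the unchecked interaction are $\mathcal F_r$-measurable, so $\phi^{(r)}$ is too. On $E\cap B_r$,
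$$w\,\big|\phi^{(r)}(P_\infty)-\phi^{(r)}(P_r)\big|=\big|\phi^{(r)}(Q_\infty)-\phi^{(r)}(Q_r)\big|>ws .$$
Lemma A.2 gives $\Pr[E\cap B_r]\le\beta$.

Thus, outside a subset of $E$ of probability at most $2\beta$, the event $E$ implies
$$|g_i-\phi_i(Q_t)|\le\tau_i+ws\quad\text{and}\quad|g_i-\phi_i(Q_{t+h})|\le\tau_i+ws\qquad\text{for all }i.\tag{4}$$

Since $Q_{t+h}-Q_t=w(P_{t+h}-P_t)$, the two bounds in (4) give
$$|\phi_i(P_{t+h})-\phi_i(P_t)|\le2\tau_i/w+2s.$$
With (3), this proves the first claim. The second follows from the first bound in (4) and
$$|\phi_i(Q_t)-\phi_i(\mathcal D)|=\frac{w}{h+t}\Big|\sum_{j\le t}\big(\phi_i(u_j)-\phi_i(\mathcal D)\big)\Big|\le\frac{wt}h .\qquad∎$$

### B.6 Proof of Theorem 3.3

It suffices to show that $|g_i-\widehat\phi_i|\le\eta_i-6s$ throughout the unchecked interaction.

(a) By Azuma–Hoeffding, $t>wm+hs$ with probability at most $2e^{-2h^2s^2/m}\le\beta$. Otherwise $wt/h\le w^2m/h+s$. Adding the two bounds of Lemma 3.2 then gives
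$$|g_i-\widehat\phi_i|\le\frac{13\tau_i}w+\frac{w^2m}h+14s=\eta_i-6s .$$

(b) Here $t=m$, $Y=(u_1,\dots,u_m)$ and $Q_t=P_m$. Add to the event $E$ the requirement that $|g_i-\phi_i(Y)|\le\tau_i$ for all $i$. Since $\mathcal G$ tracks its sample, $E$ still has probability at least $1-\alpha$, and the proof of Lemma 3.2 is unchanged. We have
$$g_i-\phi_i(\mathcal D)=\frac{h+m}h\big(g_i-\phi_i(P_m)\big)-\frac mh\big(g_i-\phi_i(Y)\big).$$
When $E$ and (4) hold, this is at most $2(\tau_i+s)+\tau_i$ in absolute value. Adding the first bound of Lemma 3.2 gives $|g_i-\widehat\phi_i|\le15\tau_i+14s$.

(c) Here $t=0$ and $Y\sim\mathcal D^m$, so all guesses are correct with probability at least $1-\alpha$. The factor in the equality in (3) is $2$. Put $s_k=\sqrt{\ln(2k/\beta)/(2h)}\ge s$. By Lemma A.2 and a union bound, $|\widehat\phi_i-\phi_i(\mathcal D)|\le2s_k$ for all $i$ with probability at least $1-\beta$. On both events, $|g_i-\widehat\phi_i|\le\tau_i+2s_k\le\eta_i-6s$. ∎

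### B.7 Proof of Theorem 3.4 and the claims of Section 3.1

**Upper bound.** Take $\beta=0.1$ and $\alpha=0.02$. Theorems 3.1 and 3.3 give coverage $0.9$ and completion probability at least $0.68$. We have $h\ge n/2$. Also $s=O(\tau)$, because $h\ge m\ge100/\tau^2$.

In case (a), choose $w=\min\{1,(\tau h/m)^{1/3}\}$. If $w<1$, then $\tau/w=w^2m/h=(\tau^2m/h)^{1/3}$. If $w=1$, then $m/h\le\tau$. So every width is at most
$$14\max\big\{\tau,(\tau^2m/h)^{1/3}\big\}+20s=O\big(\tau+(\tau^2m/n)^{1/3}\big).$$
For finite $k$, case (c) gives width $O(\tau+\sqrt{\ln k/n})$. We use whichever is smaller.

**Lower bound.** Let $\mu$ be the minimum in (1). If $\mu/50\ge\tau$, Theorem 2.2 gives $W\ge\mu/50$. Otherwise $\tau>\mu/50$. In both cases $\tau+W\ge(\tau+\mu)/51$. ∎

**Non-adaptive analysts.** Run Steps 1–3 of Algorithm 2 twice, on disjoint sets of $2m$ points, with $h=m$ and $w=1$. This gives two independent estimators $\widehat\phi$ and $\widehat\phi'$. The queries do not depend on the answers, so Lemma 3.2 applies to each estimator on the actual query sequence. With probability at least $1-2\alpha-4\beta$, both are within $12\tau+12s$ of the truth on every query.

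Release $\widehat\phi_i'$ with width $24\tau+30s$ while $|\widehat\phi_i'-\widehat\phi_i|\le24\tau+24s$, and halt otherwise. On the event above, no check fails. Coverage $1-\beta$ against every analyst follows as in Appendix B.4, with all the data and coins of the second run included in $\mathcal F_0$. ∎

**Clean guesses.** The draw $u_{r+1}$ is a copy with probability at most $r/h$. So the probability of any copy among the first $t$ draws is at most
$$\frac1h\,\mathbb E\binom t2\le\frac{w^2m^2}{2h}\le\beta.$$
If there is no copy, then $Y=(x_1,\dots,x_m)$. Moreover $1/w\le1+m/\sqrt{2\beta h}$ and $w^2m/h\le\sqrt{2\beta/h}$. Substituting these in Theorem 3.3(a) gives the stated widths. ∎
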